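# An illumination problem on a segment: rotation of the optimal axis and scattering of the admissible apices

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a set of $m$ points in $\mathbb R^n$, and let $Z$ be a segment of length $\ell$ at distance $h>0$ from the convex hull of $A$. For each apex $z\in Z$, consider the narrowest revolution cone containing $A$. If its aperture stays bounded away from $\pi$ on $Z$, then its axis turns through a total angle $O(\sqrt{\log(1+\ell/h)})$, uniformly in $m$ and $n$. This order is attained in $\mathbb R^3$. For fixed $n\ge3$, the apices in $Z$ from which a cone of prescribed aperture captures $A$ can form $\Omega(m^{\lceil n/2\rceil})$ disjoint intervals. For $n=3$ this is optimal up to a factor $O(\log^*m)$. When $n$ is part of the input, deciding whether such an apex exists is NP-hard.

**Keywords** Illumination problem · Revolution cone · Sharpness coefficient · Circumcenter · Local maxima · NP-hardness

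## 1 Introduction

Let $A=\{a_i:i\in I\}$ be a sample of $m$ points in $\mathbb R^n$, with convex hull $P$. A conic light beam with apex $z$, unit axis $y$ and sharpness $s\in[0,1]$ is the set
$$C(z,y,s):=\{x\in\mathbb R^n: s\|x-z\|\le\langle y,x-z\rangle\}.$$
Its aperture is $2\arccos s$. For $z\notin P$, there is a unique sharpest beam with apex $z$ that contains $A$. We write $\Phi(z)$ for its sharpness and $\mathbf y(z)$ for its axis.

Astorino, Gaudioso and Seeger [2] studied the problem
$$s_*:=\max_{z\in Z}\Phi(z).\tag{1}$$
They proved a Lipschitz estimate for $\Phi$ that involves only the distance to $P$. When $Z$ is a segment or a curve, they treated (1) by local search or by sampling. Earlier algorithms concern convex polygons in the plane [8] and a target segment in three-space [12].

This work examines how far such regularity and tractability extend. Throughout, $Z$ is a segment of length $\ell$, and $h:=\operatorname{dist}(Z,P)>0$. We consider three questions.

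- *Does the axis behave as well as the sharpness?* Let $\operatorname{rot}(Z)$ be the length of the spherical curve traced by $\mathbf y(z)$ as $z$ runs through $Z$. For $n\ge 3$, the supremum of $\operatorname{rot}(Z)$ over all instances with $\ell/h\le L$ and $\Phi\ge1/2$ on $Z$ has exact order $\sqrt{\log(1+L)}$, for all $L>0$ (Theorems 2.2 and 2.4).
- *How scattered can the good apices be?* A lamp of sharpness $s$ can be placed precisely at the points of $Z_s:=\{z\in Z:\Phi(z)\ge s\}$. For fixed $n\ge3$, this set can have $\Omega(m^{\lceil n/2\rceil})$ components, each containing a local solution to (1). In $\mathbb R^3$ it has $O(m^2\log^*m)$ components (Theorems 3.3 and 3.4).
- *Is the one-parameter problem easy?* It is NP-hard in varying dimension (Theorem 4.2).

To our knowledge, no bounds of these orders were available. Related work on other parametric problems is discussed in the corresponding sections.

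## 2 The optimal orientation along a segment

### 2.1 Preliminary material on optimal beams

For $z\notin P$, put $\mathbf c_i(z):=(a_i-z)/\|a_i-z\|$. By [2, Theorem 2.12 and formula (28)],
$$\Phi(z)=\operatorname{dist}\big(\mathbf 0,\operatorname{co}\{\mathbf c_i(z):i\in I\}\big)>0,\tag{2}$$
and the nearest point is $\Phi(z)\mathbf y(z)$. Hence $\Phi$ and $\mathbf y$ are continuous. Moreover, there are weights $\lambda_i\ge0$ with sum $1$ such that
$$\Phi(z)\mathbf y(z)=\sum_i\lambda_i\mathbf c_i(z),\qquad \langle \mathbf y(z),\mathbf c_i(z)\rangle=\Phi(z)\ \text{ whenever }\lambda_i>0.\tag{3}$$
The substitution $w=y/s$ gives
$$\Phi(z)^{-2}=\min\{\|w\|^2:\langle w,\mathbf c_i(z)\rangle\ge1\text{ for all }i\in I\}.\tag{4}$$
The equivalence of (2) and (4) holds for any finite family of unit vectors whose convex hull misses the origin.

We use the Dunkl–Williams inequality [10] for nonzero vectors,
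$$\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|\le\frac{2\|u-v\|}{\|u\|+\|v\|}.\tag{5}$$
We also need two standard facts from [6]. A semialgebraic function of one variable is smooth outside a finite set and, if bounded, has one-sided limits everywhere. In a semialgebraic family of subsets of $\mathbb R$, the number of components is uniformly bounded.

### 2.2 How much can the optimal axis turn?

The axis is the center of the smallest spherical cap containing the moving points $\mathbf c_i(z)$. The Euclidean analogue of this center is piecewise differentiable under suitable algebraic motions [7], but its speed is not bounded in terms of the speed of the points [5]. Its classical Hölder continuity of exponent $1/2$ gives no bound on the length of its path. We shall bound instead an integral of the squared speed.

Choose $z_0\in Z$ and $p_0\in P$ with $\|z_0-p_0\|=h$. The point $z_0$ divides $Z$ into at most two segments. Write either of them as $z(t)=z_0+te$, $0\le t\le T$, with $\|e\|=1$, and set
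$$s(t):=\Phi(z(t)),\quad y(t):=\mathbf y(z(t)),\quad d(t):=\operatorname{dist}(z(t),P),\quad \rho(t):=h+t.$$

**Lemma 2.1** *Suppose that $\Phi\ge\sigma>0$ on $Z$. Then, for $0<t\le T$,*
$$d\ge\sigma\rho/5\qquad\text{and}\qquad-\langle y,e\rangle\ge s-2h/\rho.$$

*Proof* Let $p\in P$ be nearest to $z(t)$. The optimal beam at $z(t/2)$ is convex, so it contains $p$ and $p_0$. Adding the two defining inequalities gives
$$\sigma\|p-p_0\|\le\langle y(t/2),\,p+p_0-z(t)-z_0\rangle\le d+h\le2d.$$
Thus $t\le\|p-p_0\|+2d\le4d/\sigma$. Since $h\le d$, the first assertion follows.

The unit vector $\nu$ pointing from $z(t)$ to $p_0$ satisfies $\langle y,\nu\rangle\ge s$. Applying (5) to $p_0-z(t)$ and $-te$ gives $\|\nu+e\|\le2h/\rho$. This proves the second assertion. $\square$

**Theorem 2.2** *Suppose that $\Phi\ge\sigma>0$ on $Z$. Then, for all $m$ and $n$,*
$$\int_0^T(h+t)\|y'(t)\|^2\,dt\le1282\,\sigma^{-5}.\tag{6}$$
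*Consequently,*
$$\operatorname{rot}(Z)\le72\,\sigma^{-5/2}\sqrt{\log(1+\ell/h)}.\tag{7}$$

*Proof* Write $c_i(t):=\mathbf c_i(z(t))$, $r_i:=\|a_i-z(t)\|\ge d$ and $k_i:=\langle c_i,e\rangle$. Differentiation gives
$$c_i'=\frac{k_ic_i-e}{r_i},\qquad\|c_i'\|^2=\frac{1-k_i^2}{r_i^2},\qquad c_i''=\frac{2k_i}{r_i}c_i'-\|c_i'\|^2c_i.$$

The functions $s$ and $y$ are semialgebraic. Hence finitely many points divide $[0,T]$ into open intervals on which both are smooth and the set $\{i:\langle y,c_i\rangle=s\}$ is constant. On such an interval, differentiate each equation $\langle y,c_i\rangle=s$ once and twice. Then sum with the weights (3), which are not themselves differentiated. Since $\langle y,y'\rangle=0$ and $\langle y,y''\rangle=-\|y'\|^2$, one gets
$$s'=\sum_i\lambda_i\langle y,c_i'\rangle,\qquad s''=-s\|y'\|^2+2\sum_i\lambda_i\langle y',c_i'\rangle+\sum_i\lambda_i\langle y,c_i''\rangle.$$
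In particular, $|s'|\le1/d$. Using $2\langle y',c_i'\rangle\le\frac s2\|y'\|^2+\frac2s\|c_i'\|^2$, one obtains
$$\frac s2\|y'\|^2\le-s''+\frac2s\sum_i\lambda_i\|c_i'\|^2+\frac2d\sum_i\lambda_i|\langle y,c_i'\rangle|.\tag{8}$$

We next bound both sums by $s'$ plus an integrable error. Put $\eta:=2h/\rho$. For each $i$ with $\lambda_i>0$, Lemma 2.1 yields
$$b_i:=r_i\langle y,c_i'\rangle+\eta=k_is-\langle y,e\rangle+\eta\ \ge\ s(1+k_i)\ \ge\ \frac s2(1-k_i^2)\ \ge\ 0.$$
Also, $\sum_i\lambda_ib_i/r_i\le s'+\eta/d$. Therefore $D:=s'+2\eta/d$ is nonnegative, and
$$\sum_i\lambda_i\|c_i'\|^2\le\frac{2D}{sd},\qquad\sum_i\lambda_i|\langle y,c_i'\rangle|\le\sum_i\lambda_i\frac{b_i+\eta}{r_i}\le D.$$
Substitute these bounds in (8), multiply by $\rho$, and use $d\ge\sigma\rho/5$. The result is
$$\frac\sigma2\rho\|y'\|^2\le(s-\rho s')'+\frac{30}{\sigma^3}\left(s'+\frac{20h}{\sigma\rho^2}\right).\tag{9}$$

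Now let $t_0$ be a division point, and take the weights (3) at $t_0$. By (2), the smooth function $\|\sum_i\lambda_ic_i(t)\|$ majorizes $s(t)$, with equality at $t_0$. Hence $s'(t_0+)\le s'(t_0-)$, so all the jumps of $s-\rho s'$ are upward. Since $|\rho s'|\le5/\sigma$, the integrals of $(s-\rho s')'$ over the open intervals add up to at most $1+10/\sigma$. Integrating (9) gives
$$\frac\sigma2\int_0^T\rho\|y'\|^2\le1+\frac{10}\sigma+\frac{30}{\sigma^3}\left(1+\frac{20}\sigma\right)\le\frac{641}{\sigma^4}.$$
This is (6). Finally, $\int_0^Tdt/\rho\le\log(1+\ell/h)$. The Cauchy–Schwarz inequality on each of the two parts of $Z$ yields (7). $\square$

### 2.3 An extremal configuration

The next construction makes the axis swing by a small angle at each of many scales. Fix an integer $J\ge1$ and $\kappa\in\,]0,1/6]$, and put $\alpha:=\sqrt\kappa/10$. For $j=0,\dots,J$, define in $\mathbb R^3$
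$$z_j:=-\kappa(4^j-1)e_1,\qquad y_j:=(\cos\alpha,(-1)^j\sin\alpha,0),\qquad\tau_j:=(1+2\kappa)^{J-j}.$$
Let $Z:=[z_0,z_J]$, and let $A$ consist of the $2J+2$ points
$$a_j^\pm:=z_j+4^j(y_j\pm\tau_je_3).$$

**Lemma 2.3** *For this configuration,*
$$\ell/h\le2\kappa(4^J-1),\qquad\Phi\ge(1+\tau_0^2)^{-1/2}\text{ on }Z,\qquad\operatorname{rot}(Z)\ge J\sqrt\kappa/5.$$

*Proof* Every sample point has first coordinate at least $\cos\alpha\ge1/2$. Hence $h\ge1/2$, which gives the first assertion.

Put $s_i:=(1+\tau_i^2)^{-1/2}$. We claim that $A\subseteq C(z_i,y_i,s_i)$. The points $a_i^\pm$ lie on the boundary of this beam. For $j\ne i$, write
$$4^{-j}(a_j^\pm-z_i)=v\pm\tau_je_3,\qquad v:=y_j+xe_1,\qquad x:=\kappa(4^{i-j}-1)\ge-1/6.$$
One has $\|v\|\ge(1+x)\cos\alpha$, and the angle between $v$ and $y_j$ is at most $\alpha$. For $x\ge0$, both statements follow because $v$ is a nonnegative combination of $y_j$ and $e_1$. For $x<0$, the component of $v$ along $y_j$ is at least $1+x$, and the orthogonal component has length $|x|\sin\alpha$.

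It follows that $\langle v,y_i\rangle\ge\|v\|\cos3\alpha$. So it suffices to prove $1+\tau_j^2/\|v\|^2\le(1+\tau_i^2)\cos^23\alpha$. With $H:=(1+x)\tau_i/\tau_j$, this is implied by
$$\frac{1+\tau_i^2H^{-2}}{1+\tau_i^2}\le\cos^2\alpha\,\cos^23\alpha.\tag{10}$$
As a function of $k=i-j$,
$$H(k)=(1-\kappa)(1+2\kappa)^{-k}+\kappa\left(\frac4{1+2\kappa}\right)^k$$
is convex, with $H(0)=1$ and $H(\pm1)\ge1+\kappa/2$. Thus $H(k)\ge1+\kappa/2$ for every integer $k\neq0$. Since $\tau_i\ge1$, the left side of (10) is at most $1-\kappa/5$. The right side is at least $1-10\alpha^2=1-\kappa/10$. This proves the claim.

The unit vectors from $z_i$ to $a_i^\pm$ have midpoint $s_iy_i$. By (2) and the claim, $\Phi(z_i)=s_i$ and $\mathbf y(z_i)=y_i$. Consecutive axes make an angle $2\alpha$, so $\operatorname{rot}(Z)\ge2\alpha J$.

Finally, $e_1\in C(\mathbf 0,y_0,s_0)$. Hence $C(z,y_0,s_0)\supseteq C(z_0,y_0,s_0)\supseteq A$ for all $z\in Z$, and $\Phi\ge s_0$ on $Z$. $\square$

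**Theorem 2.4** *For every $L>0$, there is an instance in $\mathbb R^3$ with $\ell/h\le L$, $\Phi\ge1/2$ on $Z$, and*
$$\operatorname{rot}(Z)\ge\tfrac1{16}\sqrt{\log(1+L)}.$$

*Proof* If $\kappa\le1/(6J)$, then $\tau_0\le e^{1/3}<\sqrt3$, so $\Phi\ge1/2$ on $Z$.

For $L\le1$, take $J=1$ and $\kappa=L/6$. Then $\ell/h\le L$ and $\operatorname{rot}(Z)\ge\sqrt{L/150}$.

For $L>1$, choose $J$ with $4^{J-1}\le L<4^J$, and take $\kappa=1/(6J)$. Then $\ell/h\le(4^J-1)/(3J)\le L$ and $\operatorname{rot}(Z)\ge\sqrt{J/150}$. Since $\log(1+L)\le J\log5$, the result follows. $\square$

By (2), the same instances work in every dimension $n\ge3$. Letting $L\to0$ shows that the Lipschitz estimate of [2, Theorem 2.7] has no analogue for $\mathbf y$, even with four points.

*Remark 2.5* The lower bound on $\Phi$ cannot be omitted from Theorem 2.2. With $\kappa=1/6$, Lemma 2.3 gives $\ell/h\le4^J$ and $\operatorname{rot}(Z)\ge J/13$. We do not claim that the dependence on $\sigma$ in (7) is optimal.

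## 3 The admissible apices along a segment

Parametric linear programs can have very many breakpoints; see the deformed products of Amenta and Ziegler [1]. Gärtner, Jaggi and Maria [11] obtained exponentially many bends for a parametric polytope distance problem. Two further difficulties arise here. All the vectors in (2) are driven by a single apex, and the optimal value must cross a fixed level many times.

### 3.1 Perturbing the canonical vectors

Let $k\ge2$. We work in $\mathbb R^k\times\mathbb R^{k-1}$, and denote by $e_1,\dots,e_k$ the canonical vectors of the first factor. Put
$$z(t):=t(e_1-e_2),\qquad Z:=\{z(t):0\le t\le1\}.$$
Consider polyhedral convex functions on $\mathbb R\times\mathbb R^{k-1}$,
$$g_j(p,u)=\max_i\{\alpha_{ji}p+\langle\gamma_{ji},u\rangle+\beta_{ji}\},\qquad j=1,\dots,k,$$
where $\alpha_{ji}=0$ for $j\ge2$. Define
$$F(p):=\min_u\Big\{\sum_{j=1}^kg_j(p,u)+\|u\|^2\Big\}-kp^2.\tag{11}$$
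For each $j$, fix an index $j'\ne j$ in $\{1,\dots,k\}$. For $\delta>0$, let the sample $A_\delta$ have one point for each affine piece:
$$a_{ji}:=\Big((1+\delta\alpha_{ji})e_j-\delta^2\big(\beta_{ji}-\tfrac14\|\gamma_{ji}\|^2\big)e_{j'},\ -\tfrac{\delta}{\sqrt2}\gamma_{ji}\Big).$$
The sum of the first $k$ coordinates vanishes on $Z$ and tends to $1$ on $A_\delta$. So $Z$ misses $\operatorname{co}A_\delta$ for small $\delta$. Let $\Phi_\delta$ be the sharpness function of $A_\delta$.

**Lemma 3.1** *For each fixed $p\in[0,1]$, as $\delta\to0$,*
$$\Phi_\delta(z(\delta p))^{-2}=k+2\delta^2F(p)+o(\delta^2).$$

*Proof* Put $t=\delta p$, $z=z(t)$, $r_j=\|e_j-z\|$ and $b=t(r_1-r_2)=-2t^2+O(t^3)$. Define $w^0\in\mathbb R^k$ by $w^0_j=r_j+b$. Then $\langle w^0,z\rangle=b$, so $\langle w^0,e_j-z\rangle=r_j$. Since $\sum_jr_j^2=k+2kt^2$,
$$\|w^0\|^2=k-2kt^2+O(t^3),\qquad w_j^0=1+O(t),\qquad w_1^0=1-t+O(t^2).$$

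In (4), change variables by $w=(w^0+\delta^2x,\sqrt2\,\delta u)$. Dropping the indices of $\alpha,\beta,\gamma$, and recalling that $\alpha=0$ unless $j=1$, one finds
$$\|a_{ji}-z\|=r_j+\delta\alpha+\tfrac14\delta^2\|\gamma\|^2+O(\delta^3),$$
$$\langle w,a_{ji}-z\rangle=r_j+\delta\alpha+\delta^2\big(x_j-\alpha p-\langle\gamma,u\rangle-\beta+\tfrac14\|\gamma\|^2\big)+O(\delta^3)(1+\|x\|).$$
Divide each constraint $\langle w,a_{ji}-z\rangle-\|a_{ji}-z\|\ge0$ by $\delta^2$, and use the objective $(\|w\|^2-k)/(2\delta^2)$. This gives a convex quadratic program in $(x,u)$ whose coefficients differ by $O(\delta)$ from those of
$$\begin{cases}\text{minimize }\ \sum_jx_j+\|u\|^2-kp^2\\ x_j\ge\alpha_{ji}p+\langle\gamma_{ji},u\rangle+\beta_{ji}\ \text{ for all }j,i.\end{cases}\tag{12}$$

The program (12) has value $F(p)$ and a unique solution $\xi$. Adding a suitable multiple of $\delta$ to each $x_j$ turns $\xi$ into a feasible point $\xi_\delta$ of the perturbed program. Let $\xi_\delta'$ be the solution of the perturbed program.

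Suppose that $\|\xi_\delta'-\xi_\delta\|>1$ along a sequence $\delta\to0$. The point of $[\xi_\delta,\xi'_\delta]$ at distance $1$ from $\xi_\delta$ is feasible and no worse than $\xi_\delta$. These points accumulate at a second solution of (12), which is impossible. Thus $\xi'_\delta$ stays bounded. Its cluster points are feasible for (12) and have value at most $F(p)$, so they equal $\xi$. Hence the optimal values converge. $\square$

### 3.2 How many admissible intervals can there be?

We now choose the $g_j$ so that $F$ has many zeros. The idea of combining iterated sawtooth functions with a square is due to Yarotsky [16]; see also [3].

**Lemma 3.2** *Let $N\ge1$ be an integer. One can choose each $g_j$ with $N+1$ affine pieces so that $F\ge0$ on $[0,1]$, with equality exactly at the odd multiples of $N^{-k}/2$.*

*Proof* Put $\theta_j:=N^{-j}$, and let $\epsilon_i\in\{0,1\}$ be the parity of $i$. Define
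$$G_j(p,q):=\max_{0\le i\le N}\{(q-\epsilon_i\theta_j)^2-(p-i\theta_j)^2\}.$$
For $u=(u_1,\dots,u_{k-1})$, put $u_0:=p$, $u_k:=\theta_k/2$, and
$$S(p,u):=\sum_{j=1}^k(k+1-j)\,G_j(u_{j-1},u_j).$$
Each $G_j(p,q)$ is $q^2-p^2$ plus a maximum of $N+1$ affine functions. The quadratic terms of $S$ add up to $\|u\|^2-kp^2$ plus a constant, and only the first summand involves $p$. Hence $F(p):=\min_uS(p,u)$ has the form (11), and the minimum is attained.

We claim that
$$G_j(p,q)\ge\operatorname{dist}(q,[0,\theta_j])^2-\operatorname{dist}(p,[0,\theta_{j-1}])^2.\tag{13}$$
If $p\notin[0,\theta_{j-1}]$, take $i=0$ or $i=N$. Otherwise $p\in[i\theta_j,(i+1)\theta_j]$ for some $i<N$. The projection $\bar q$ of $q$ onto $[0,\theta_j]$ satisfies
$$|\bar q-\epsilon_i\theta_j|+|\bar q-\epsilon_{i+1}\theta_j|=\theta_j=|p-i\theta_j|+|p-(i+1)\theta_j|.\tag{14}$$
So $|\bar q-\epsilon_l\theta_j|\ge|p-l\theta_j|$ for some $l\in\{i,i+1\}$. Since $|q-\epsilon_l\theta_j|=|q-\bar q|+|\bar q-\epsilon_l\theta_j|$, the claim follows.

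Let $\phi_j(p):=\operatorname{dist}(p,2\theta_j\mathbb Z)$. On $[0,\theta_{j-1}]\times[0,\theta_j]$, the function $G_j$ is nonnegative and vanishes exactly when $q=\phi_j(p)$. Necessity follows from (14). Sufficiency holds because $\phi_j$ is $1$-Lipschitz and $\phi_j(i\theta_j)=\epsilon_i\theta_j$.

For $p\in[0,1]$, summing (13) with the weights $k+1-j$ gives
$$S(p,u)\ge\sum_{j=1}^k\operatorname{dist}(u_j,[0,\theta_j])^2.$$
Thus $S\ge0$, with equality exactly when $u_j=\phi_j(u_{j-1})$ for all $j$. The function $\phi_j$ is even and $2\theta_{j-1}$-periodic, so $\phi_k\circ\dots\circ\phi_1=\phi_k$. Hence $F(p)=0$ if and only if $\phi_k(p)=\theta_k/2$. $\square$

**Theorem 3.3** *Let $n\ge3$, $k=\lceil n/2\rceil$, and let $N\ge1$ be an integer. There are a sample of at most $k(N+1)$ points in $\mathbb R^n$, a segment $Z$ missing $P$, and $s\in\,]0,1[$ such that $Z_s$ has at least $N^k$ components. Each component contains a local solution to (1).*

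*Proof* By (2), it suffices to work in $\mathbb R^{2k-1}\subseteq\mathbb R^n$. Take $F$ from Lemma 3.2. Let $\mu>0$ be its least value at the multiples of $N^{-k}$ in $[0,1]$, and put $s:=(k+\delta^2\mu)^{-1/2}$.

Apply Lemma 3.1 at the points $p=iN^{-k}/2$, $0\le i\le2N^k$. For small $\delta$, one has $\Phi_\delta(z(\delta p))>s$ for odd $i$ and $\Phi_\delta(z(\delta p))<s$ for even $i$. This gives $N^k$ components. The set $Z_s$ is a finite union of closed intervals, so a maximizer of $\Phi_\delta$ on a component is a local maximizer on $Z$. $\square$

The inequalities above are strict, so the conclusion survives small perturbations of the sample. For fixed $n$, one gets $\Omega(m^{\lceil n/2\rceil})$ components. With $N=2$, one gets $2^k$ components from $3k$ points in $\mathbb R^{2k-1}$.

### 3.3 The three-dimensional case

A Davenport–Schinzel sequence of order $r$ has no equal adjacent terms and no alternating subsequence of length $r+2$. Szemerédi [15] proved that, for fixed $r$, such a sequence on $m$ symbols has length $O(m\log^*m)$, where $\log^*$ is the iterated logarithm. The proof below adapts the usual argument for convex hulls of moving points in the plane (cf. [14]).

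**Theorem 3.4** *For $m\ge4$, let $K(m)$ be the largest number of components of $Z_s$, over all samples of at most $m$ points in $\mathbb R^3$, all segments $Z$ missing $P$, and all $s\in\,]0,1[$. There is an absolute constant $C$ such that*
$$(\lfloor m/2\rfloor-1)^2\le K(m)\le C\,m^2\log^*m.$$

*Proof* The lower bound is Theorem 3.3. For the upper bound, parameterize $Z$ affinely by $t\in[0,1]$ and write $c_i=\mathbf c_i(z(t))$.

If $z(t)\in Z_s$, the feasible axes form a nonempty closed proper subset of the sphere. At a boundary point of this subset, some constraint is tight. Hence $\{t:z(t)\in Z_s\}$ is the union of the sets
$$E_i:=\{t:\text{some unit vector }y\text{ has }\langle y,c_i\rangle=s\text{ and }\langle y,c_j\rangle\ge s\text{ for all }j\}.$$
It suffices to show that each $E_i$ has $O(m\log^*m)$ components.

Fix $i$, and let $\nu$ be a unit normal to a plane containing $Z$ and $a_i$. The unit vectors with $\langle y,c_i\rangle=s$ are
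$$y=sc_i+\sqrt{1-s^2}\,v,\qquad v=\xi\nu\pm\sqrt{1-\xi^2}\,(\nu\times c_i),\qquad\xi\in[-1,1].$$
We treat the two signs separately, so that $v$ ranges over a half-circle. The $j$-th constraint reads
$$\sqrt{1-s^2}\,\langle v,c_j\rangle\ge s(1-\langle c_i,c_j\rangle).$$
It always holds if $c_j=c_i$. Otherwise its right side is positive, and it defines a possibly empty closed arc of length less than $\pi$. Such an arc meets a half-circle in a connected set. So the admissible values of $\xi$ form an interval $[l_j(t),u_j(t)]$; put $l_j=2$ and $u_j=-2$ if it is empty. We must count the components of
$$\{t:\max_jl_j(t)\le\min_ju_j(t)\}.\tag{15}$$

The functions $l_j,u_j$ belong to a fixed semialgebraic family, with parameters $a_i,a_j,\nu,s$ and the endpoints of $Z$. Hence each of the sets $\{l_j\ge l_k\}$, $\{u_j\le u_k\}$ and $\{l_j\le u_k\}$ has at most $q$ components, for an absolute constant $q$.

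The successive values of the least index attaining $\max_jl_j(t)$ therefore form a Davenport–Schinzel sequence of order $2q$. The same holds for $\min_ju_j(t)$. So $[0,1]$ splits into $O(m\log^*m)$ intervals, possibly reduced to points, on which both indices are constant. On each of them, (15) has at most $q$ components. $\square$

*Remark 3.5* Theorem 3.4 concerns one level $s$ at a time, so it does not bound the total number of local maxima. We have no matching upper bound for $n\ge4$.

## 4 Computational hardness on a segment

Pardalos and Vavasis [13] showed that one concave direction makes quadratic programming NP-hard. We shall produce such a direction with two sample points and a sliding apex. The next lemma uses folding inequalities of the kind found in [3,4].

Consider a 3-CNF formula in $k\ge2$ variables. Write a literal as $(j,\pm1)$. For $u=(u_0,\dots,u_k)$, put $v_j:=u_j+2^{-j}$ and
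$$Q(u):=\sum_{j=1}^k(k+1-j)(v_j^2-u_{j-1}^2).$$
Let $\mathcal L$ consist of the affine functions
$$0,\qquad\pm u_{j-1}-v_j\ \ (1\le j\le k),\qquad2^{-k}-\sum_{(j,\epsilon)\in\Gamma}(v_j+\epsilon u_{j-1})\ \ (\Gamma\text{ a clause}).$$
Put $\eta(u):=\max_{f\in\mathcal L}f(u)\ge0$ and $\tau:=4^{-k}/16$.

**Lemma 4.1**

(a) *If the formula is satisfiable, then $Q(u)=\eta(u)=0$ for some $u$ with $|u_0|\le1$.*

(b) *Otherwise, $Q(u)+9k^3\eta(u)\ge\tau$ whenever all $|u_j|$ and $|v_j|$ are at most $4k$.*

*Proof* (a) Let $(\epsilon_j)\in\{\pm1\}^k$ be a satisfying assignment. Put $u_k=0$ and, successively, $u_{j-1}=\epsilon_jv_j$. By downward induction, $|u_j|\le2^{-j}-2^{-k}$, so $v_j=|u_{j-1}|\ge2^{-k}$. A true literal contributes $2v_j$ to its clause, and a false one contributes $0$.

(b) Put $x_j:=\max\{0,v_j-|u_{j-1}|\}$. Since $v_j-|u_{j-1}|\ge-\eta$, factoring the difference of squares gives $v_j^2-u_{j-1}^2\ge x_j^2-8k\eta$. Hence $Q+9k^3\eta\ge\sum_jx_j^2+\eta$.

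Assign to the $j$-th variable the sign of $u_{j-1}$, taking $+1$ at zero. Some clause $\Gamma$ is false, and therefore $2^{-k}\le\eta+\sum_{(j,\epsilon)\in\Gamma}x_j$. One of these at most four terms is at least $2^{-k}/4$, which proves (b). $\square$

**Theorem 4.2** *Given $n$, a rational sample $A\subset\mathbb R^n$ and a rational $s$, it is NP-hard to decide whether $s_*\ge s$. This holds for the fixed segment $Z=[-e_1,e_1]$, even when $h\ge\ell$.*

*Proof* We reduce from 3-SAT. Let $n=k+4$, and write vectors as $w=(p,q,r,\omega,\zeta)$ with $\omega\in\mathbb R^k$. Put
$$R:=7k^3,\qquad\varepsilon:=\frac1{2R\sqrt k},\qquad b_j:=(k+1-j)2^{-j}\le k/2.$$
Identify $(p,\omega)$ with $u$ through $p=\varepsilon\sqrt k\,u_0$ and $\omega_j=\varepsilon(u_j+b_j)$. Completing squares gives
$$\|\omega\|^2-p^2=\varepsilon^2(Q(u)+B),\qquad B:=\sum_{j=1}^k(k+1-j)(k-j)4^{-j}\le k^2/3.\tag{16}$$
Let $W:=6+\varepsilon^2B$.

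*Step 1: an instance with points at infinity.* Take the two sample points $(0,R,0,\mathbf 0,\pm R)$. For $z=te_1$ and $\zeta=0$, their constraints in (4) become
$$q\ge\sqrt{2+(t/R)^2}+pt/R.\tag{17}$$

For $f\in\mathcal L$, the absolute values of the linear coefficients of $f$ add up to at most $6$, and $|f(\mathbf 0)|\le2$. Hence $\varepsilon f(u)/6=\langle\gamma,w\rangle+\beta$, where $\gamma$ is supported on the coordinates $(p,\omega)$, $\|\gamma\|\le1$ and $|\beta|\le\varepsilon k\le1/2$. The vector $g_f:=(e_3-\gamma)/(2+\beta)$ has norm less than $1$. Define the unit vectors
$$g_f^\pm:=g_f\pm\sqrt{1-\|g_f\|^2}\,e_n.$$
For $\zeta=0$, the constraints $\langle w,g_f^\pm\rangle\ge1$, $f\in\mathcal L$, amount to
$$r\ge2+\varepsilon\eta(u)/6.\tag{18}$$

Let $\Psi(z)$ be the distance from $\mathbf 0$ to the convex hull of the $g_f^\pm$ and of the unit vectors from $z$ to the two sample points. This family is symmetric in the last coordinate. So, by (4), $\Psi(te_1)^{-2}$ is the minimum of $\|w\|^2$ under (17), (18) and $\zeta=0$.

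*Step 2: a satisfiable formula.* Take $u$ from Lemma 4.1(a), so that $|p|\le1/(2R)$. Set
$$r=2,\qquad q=\sqrt{2(1-p^2)},\qquad t=-\frac{\sqrt2Rp}{\sqrt{1-p^2}}\in[-1,1].$$
Then (17) and (18) hold with equality, and $\|w\|^2=W$ by (16). Thus $\max_Z\Psi\ge W^{-1/2}$.

*Step 3: an unsatisfiable formula.* Suppose that $|t|\le1$, that (17) and (18) hold, and that $\|w\|^2<W+\varepsilon^2\tau$. By (17), $q\ge\sqrt2-|p|/R$, whence
$$q^2\ge2\sqrt2\,q-2\ge2-p^2/2-4/R^2.$$
Since $r\ge2$ and $4/R^2=16k\varepsilon^2$, it follows that
$$p^2/2+\|\omega\|^2\le\varepsilon^2(B+1+16k)\le9k^2\varepsilon^2.$$
Therefore all $|u_j|$ and $|v_j|$ are at most $4k$.

Next, (17) implies $q^2\ge2(1-p^2)$. This is trivial for $|p|\ge1$, and follows from the Cauchy–Schwarz inequality for $|p|<1$. Using (16), (18), the bound $2/(3\varepsilon)\ge9k^3$ and Lemma 4.1(b), one gets
$$\|w\|^2\ge W+\varepsilon^2\Big(Q(u)+\frac2{3\varepsilon}\eta(u)\Big)\ge W+\varepsilon^2\tau,$$
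a contradiction. As $W+\varepsilon^2\tau<7$, we conclude that
$$\max_Z\Psi\le(W+\varepsilon^2\tau)^{-1/2}\le W^{-1/2}-5\Delta,\qquad\Delta:=\varepsilon^2\tau/200.$$

*Step 4: a finite rational sample.* Put $M:=4/\Delta$. Replace each direction $g_f^\pm$ by a rational sample point within distance $1$ of $Mg_f^\pm$. On the resulting sample, the second and third coordinates add up to at least $R$. Hence $h\ge R/\sqrt2\ge\ell$.

By (5), the unit vector from any $z\in Z$ to a new point is within $\Delta$ of the corresponding $g_f^\pm$. So $|\Phi-\Psi|\le\Delta$ on $Z$, by (2). Choose a rational $s$ between $W^{-1/2}-3\Delta$ and $W^{-1/2}-\Delta$. Then $s_*\ge s$ if and only if the formula is satisfiable. All these numbers can be chosen with $O(k)$ bits and computed in polynomial time. $\square$

*Remark 4.3* The gap in this reduction is exponentially small. For $h\ge\ell$, the Lipschitz estimate in [2] shows that sampling $Z$ achieves accuracy $\epsilon$ with $O(1/\epsilon)$ evaluations of $\Phi$. The proof above shows that, unless $\mathrm P=\mathrm{NP}$, no method achieves this accuracy in time polynomial in the input size and $\log(1/\epsilon)$.

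## References

1. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
2. Astorino, A., Gaudioso, M., Seeger, A.: An illumination problem: optimal apex and optimal orientation for a cone of light. J. Glob. Optim. (2014). doi:10.1007/s10898-013-0071-0
3. Beach, B., Hildebrand, R., Huchette, J.: Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
5. Bereg, S., Bhattacharya, B., Kirkpatrick, D., Segal, M.: Competitive algorithms for maintaining a mobile center. Mob. Netw. Appl. **11**, 177–186 (2006)
6. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
7. Bose, K., Adhikary, R., Gan Chaudhuri, S., Sau, B.: Euclidean 1-center of a set of static and mobile points. arXiv:1609.00523
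8. Bose, P., Hurtado-Diaz, F., Omaña-Pulido, E., Snoeyink, J., Toussaint, G.T.: Some aperture-angle optimization problems. Algorithmica **33**, 411–435 (2002)
9. Davenport, H., Schinzel, A.: A combinatorial problem connected with differential equations. Am. J. Math. **87**, 684–694 (1965)
10. Dunkl, C.F., Williams, K.S.: A simple norm inequality. Am. Math. Mon. **71**, 53–54 (1964)
11. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**, 168–195 (2012)
12. Omaña-Pulido, E., Toussaint, G.T.: Aperture-angle optimization problems in three dimensions. J. Math. Model. Algorithms **1**, 301–329 (2002)
13. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
14. Sharir, M., Agarwal, P.K.: Davenport–Schinzel Sequences and Their Geometric Applications. Cambridge University Press, Cambridge (1995)
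15. Szemerédi, E.: On a problem of Davenport and Schinzel. Acta Arith. **25**, 213–224 (1974)
16. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
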